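\documentclass[10pt,onecolumn]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\Complex}{\mathbb{C}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\vecz}{\mathbf{z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Proving convergence of convex optimization-based phase retrieval
via a quadratic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Doelman, Nguyen and
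Verhaegen for \emph{Convex Optimization-based Phase Retrieval} (COPR).
The theorem states that, for a unitary propagation matrix and exact data, the
iterates started near a solution converge linearly to a solution.
Its original proof uses the theory of pointwise averaging operators and metric
subregularity.
We use instead the inequality $\max\{0,s\}\ge\theta s$ for $0<\theta\le 1$,
which places a strictly convex quadratic below each squared term of the
objective.
It shows that the first iteration fits every nonzero measurement exactly, and
that each iteration halves the field at the remaining pixels.
A few more lines determine the whole region of convergence.
\end{abstract}

\section{Introduction}

An optical detector records the intensity of a field and loses its phase.
Restoring the field is the \emph{phase retrieval problem} \cite{Shechtman},
which for exact data reads
\begin{equation}\label{eq:problem}
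  \mbox{find}\quad \veca\in\Complex^{n_a}\quad\mbox{with}\quad |U\veca|^2=\vecy .
\end{equation}
Here $U\in\Complex^{n_y\times n_a}$ models the propagation,
$\vecy\in\mathbb{R}_+^{n_y}$ holds the intensities, and $|\cdot|^2$ acts
entrywise.

Projection methods \cite{GS,Fienup} approach \eqref{eq:problem} by repeatedly
giving the field the measured magnitudes while keeping its phases.
Convex methods either lift the unknown to a matrix \cite{PhaseLift} or maximize
its correlation with an initial guess \cite{BR,PhaseMax}.
In \cite{DNV}, Doelman, Nguyen and Verhaegen adapt a relaxation of bilinear
equalities \cite{DV} to obtain the COPR algorithm, which minimizes a nuclear
norm at each step.

The main theorem of \cite{DNV}, Theorem~5.2 there, gives local linear
convergence of COPR when $U$ is unitary.
The only earlier proof known to us is the one in \cite[Appendix~B]{DNV}.
It splits a step into scalar problems and states, without derivation, a
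three-branch formula for their solutions, with a breakpoint defined by a cubic
equation.
It then invokes a fixed point theorem of Luke, Thao and Tam \cite{LTT}.
This requires pointwise averaging, metric subregularity and a condition on the
distance to the fixed point set.
Each of the three is asserted for the scalar maps, passed to their product, and
transported by $U$.

In this paper, we prove the theorem from one inequality.
We neither solve the general scalar problem nor use a fixed point theorem, so
the cubic and all three conditions disappear.
No result of \cite{DNV} is assumed.
We do owe to that paper the splitting into scalar problems, an equivalent form
of \eqref{eq:norm} below, and the values of the minimizers.
Our contribution is to recognize the squared scalar objective as a penalty
function for the constraint $|w|^2\le y$.
A minimizer is then certified by one multiplier, and the iterates can be
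written down.
Such certificates are classical for exact penalty functions \cite{HM}.
They are also used in \cite{Madani} to show that a different relaxation of
quadratic constraints returns a feasible point from a nearly feasible guess.

Section~\ref{sec:algorithm} recalls the algorithm, and Section~\ref{sec:step}
derives the certificate.
Section~\ref{sec:convergence} states the theorem and a global supplement, and
Section~\ref{sec:remarks} comments on their scope.
The complete proof of the theorem consists of Section~\ref{sec:step} and
Appendix~\ref{app:main}.

\section{The COPR algorithm}\label{sec:algorithm}

Let $\veca$ be the current estimate and $\vecx$ a candidate for the next one.
In terms of the fields $\vecz=U\veca$ and $\vecw=U\vecx$, the matrix defined in
\cite[Section~3]{DNV} is
\begin{equation*}
  M(U,\vecx,-\veca,\vecy)=
  \begin{pmatrix}
    \diag\left(\vecy-|\vecw|^2+|\vecw-\vecz|^2\right) &
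    \diag\left(\overline{\vecw-\vecz}\right)\\
    \diag\left(\vecw-\vecz\right) & I
  \end{pmatrix}.
\end{equation*}
One step of COPR selects any element of
\begin{equation}\label{eq:T}
  T(\veca)=\argmin_{\vecx\in\Complex^{n_a}}\ \norm{M(U,\vecx,-\veca,\vecy)}_*,
\end{equation}
where the nuclear norm $\norm{\cdot}_*$ is the sum of the singular values.
We write $\Fix T=\{\veca\mid\veca\in T(\veca)\}$.
Since the whole sequence of iterates is of interest, Algorithm~\ref{alg:copr}
is stated without a stopping test.

\begin{algorithm}
\caption{COPR \cite{DNV}, started at $\veca_0$}\label{alg:copr}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
  \State choose $\veca_{k+1}\in T(\veca_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Verification of a solution to \eqref{eq:T}}\label{sec:step}

From now on $U$ is unitary.
Reordering rows and columns turns $M$ into a block-diagonal matrix with one
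block
\begin{equation*}
  N(w)=\begin{pmatrix} y-|w|^2+|w-z|^2 & \overline{w-z}\\ w-z & 1\end{pmatrix},
  \qquad (y,z,w)=(y_i,z_i,w_i),
\end{equation*}
for each pixel $i$.
The nuclear norm is additive over the blocks, and $\vecw=U\vecx$ ranges over
all of $\Complex^{n_a}$.
Thus $\vecx\in T(\veca)$ if and only if each $w_i$ minimizes the nuclear norm
of its own block.

Fix $y\ge0$ and $z\in\Complex$.
The matrix $N(w)$ is Hermitian, with determinant $y-|w|^2$ and trace
\begin{equation*}
  t(w)=1+y+|z|^2-2\re(\bar z w).
\end{equation*}
Its real eigenvalues $\lambda,\mu$ satisfy
$(|\lambda|+|\mu|)^2=(\lambda+\mu)^2+4\max\{0,-\lambda\mu\}$, that is,
\begin{equation}\label{eq:norm}
  \norm{N(w)}_*^2=t(w)^2+4\max\{0,|w|^2-y\}.
\end{equation}

\begin{lemma}\label{lem:certificate}
Suppose that $p\in\Complex$ and $0<\theta\le1$ satisfy
\begin{equation}\label{eq:certificate}
  t(p)\,z=2\theta p,\qquad \theta\,(|p|^2-y)=\max\{0,|p|^2-y\}.
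\end{equation}
Then $p$ is the unique minimizer of $\norm{N(w)}_*$ over $w\in\Complex$.
\end{lemma}

\begin{proof}
Since $t$ is affine and $\theta>0$, the quadratic
$q(w)=t(w)^2+4\theta(|w|^2-y)$ is strictly convex on $\Complex=\mathbb{R}^2$.
Its gradient $8\theta w-4t(w)z$ vanishes at $p$.
By \eqref{eq:norm}, the inequality $\max\{0,s\}\ge\theta s$ and the second
condition in \eqref{eq:certificate}, every $w\ne p$ therefore satisfies
\[
  \norm{N(w)}_*^2\ \ge\ q(w)\ >\ q(p)\ =\ \norm{N(p)}_*^2. \qedhere
\]
\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg:copr}}\label{sec:convergence}

The limit of the iteration can be named in advance.
If $(U\veca_0)_i\neq0$ whenever $y_i>0$, define $\tilde{\veca}$ by
\begin{equation}\label{eq:limit}
  (U\tilde{\veca})_i=
  \begin{cases}
    \sqrt{y_i}\,(U\veca_0)_i/|(U\veca_0)_i| & \mbox{if } y_i>0,\\
    0 & \mbox{if } y_i=0.
  \end{cases}
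\end{equation}
The following is \cite[Theorem~5.2]{DNV}, with the limit and the rate made
explicit.

\begin{thm}\label{thm:main}
Suppose that $U\in\Complex^{n_a\times n_a}$ is unitary and that $\veca^*$
solves \eqref{eq:problem}.
For all $\veca_0$ in some neighborhood of $\veca^*$, every sequence
$\veca_{k+1}\in T(\veca_k)$ satisfies
\begin{equation}\label{eq:rate}
  \norm{\veca_{k+1}-\tilde{\veca}}_2\le\tfrac12\norm{\veca_k-\tilde{\veca}}_2,
  \qquad k\ge0.
\end{equation}
Moreover, $\tilde{\veca}\in\Fix T$ and $|U\tilde{\veca}|^2=\vecy$.
\end{thm}
\begin{proof}
This is shown in Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} does not need the normalization $0\le y_i\le1$ adopted
in \cite{DNV}.
Under that normalization, the proof in \cite{DNV} treats the starting points
with $|(U\veca_0)_i|\ge\sqrt{y_i}/2$ for all $i$.
One more use of Lemma~\ref{lem:certificate} enlarges this region as far as
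possible.

\begin{proposition}\label{prop:global}
Suppose that $U$ is unitary and $0\le y_i\le1$ for all $i$.
The conclusions of Theorem~\ref{thm:main} hold for every $\veca_0$ such that
$(U\veca_0)_i\ne0$ whenever $y_i>0$.
From any other $\veca_0$, some run of Algorithm~\ref{alg:copr} fails to
converge to a solution of \eqref{eq:problem}.
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:global}.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

The point \eqref{eq:limit} is the solution nearest to $\veca_0$.
For unitary $U$, COPR therefore converges to the result of a single magnitude
projection of the kind used in \cite{GS,Fienup}.

Apart from the passage to the Euclidean norm in \eqref{eq:rate}, the proofs use
only that $U$ is invertible.
Both results thus hold for every invertible $U$, with errors measured by
$\norm{U(\veca_k-\tilde{\veca})}_2$.
When $n_y>n_a$ the pixels are coupled, and we make no claim about that case.

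\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We apply Lemma~\ref{lem:certificate} to a pixel with measurement $y$ and
current field $z$.

\textbf{Case 1.} $y=0$.
For $p=z/2$ we have $t(p)=1$, so \eqref{eq:certificate} holds with $\theta=1$.
The step sends $z$ to $z/2$.

\textbf{Case 2.} $y>0$ and $z\ne0$.
For $p=\sqrt{y}\,z/|z|$ we have $|p|^2=y$ and $t(p)=1+(|z|-\sqrt{y})^2$, so
\eqref{eq:certificate} holds with
\begin{equation}\label{eq:theta}
  \theta=\theta(z):=\frac{|z|}{2\sqrt{y}}\left(1+(|z|-\sqrt{y})^2\right)>0.
\end{equation}
The step therefore sends $z$ to $p$ whenever $\theta(z)\le1$.
On the circle $|z|=\sqrt{y}$ we have $\theta(z)=1/2$.
Hence the points of the circle are fixed and, by continuity of $\theta$, all
nearby points are sent radially onto it.

Since $|(U\veca^*)_i|=\sqrt{y_i}$, for $\veca_0$ close to $\veca^*$ every pixel
with $y_i>0$ starts at such a nearby point.
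Consequently, for all $k\ge1$,
\begin{equation*}
  (U\veca_k-U\tilde{\veca})_i=
  \begin{cases}
    0 & \mbox{if } y_i>0,\\
    2^{-k}(U\veca_0)_i & \mbox{if } y_i=0.
  \end{cases}
\end{equation*}
As $U$ is an isometry, \eqref{eq:rate} follows.
Finally, $|U\tilde{\veca}|^2=\vecy$ by \eqref{eq:limit}, and the two cases give
$T(\tilde{\veca})=\{\tilde{\veca}\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

\begin{proof}
For the first claim, it suffices to show that a step keeps the phase of every
nonzero $z$ and at least halves its distance to the circle of radius $\sqrt{y}$.
Appendix~\ref{app:main} leaves only the case $y>0$, $\theta(z)>1$.
Put $r=|z|$ and
\[
  \kappa=\frac{1+y+r^2}{2(1+r^2)},\qquad\mbox{so that}\qquad t(\kappa z)=2\kappa .
\]
By \eqref{eq:theta}, the inequality $\theta(z)>1$ reads
$r(1+y+r^2)>2\sqrt{y}\,(1+r^2)$, that is, $\kappa r>\sqrt{y}$.
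Thus \eqref{eq:certificate} holds for $p=\kappa z$ with multiplier $1$, and the
step sends $z$ to $\kappa z$.
The phase is kept, and $yr/(1+r^2)\le y\le\sqrt{y}$ gives
\[
  0<\kappa r-\sqrt{y}=\frac r2+\frac{yr}{2(1+r^2)}-\sqrt{y}
  \le\frac{r-\sqrt{y}}{2}.
\]

For the second claim, let $z=0$ at a pixel with $y>0$.
Then $t$ is constant, so $w=0$ minimizes \eqref{eq:norm}.
Minimizers exist at all other pixels because \eqref{eq:norm} is continuous and
coercive.
Some run therefore keeps this pixel at $0$ forever, and it cannot converge to a
solution.
\end{proof}

\end{document}
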